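# Nonparametric Team Production with Partially Observed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be learned about team production when low-outcome projects are missing and the shock distribution, the production function and the project-specific cutoffs are all unknown. The data are triplets, each consisting of a joint project and one solo project per partner. With bounded link effects, triplets identify the production function and the joint distribution of partners' types, up to a common location, if and only if the upper tail of the shock satisfies no linear recursion. The condition holds for normal and logistic shocks, for every heavy tail, and for every unbounded tail lighter than all exponentials. I give an estimator of both objects that is consistent in sparse networks. For linear production and light Weibull-type tails, I give a closed-form estimator of the scaling factor with a polynomial rate. Exact moment conditions and root-$n$ estimation extend to many known non-normal shocks, but an arbitrarily small logistic contamination of the normal can destroy both.

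## 1. Introduction

Team networks are used to measure how abilities combine, who works with whom, and whether collaboration pays. Workers are nodes with unobserved types, and projects are links with noisy outcomes. The available networks are usually selected on those outcomes. A paper that is never published leaves no record of its quality or its authors.

Xu (2025) shows how to estimate the collaboration premium from such a network. The unit of observation is a *triplet*: a joint project and one solo project by each partner. The method requires normal shocks, linear production, and a known cutoff common to all projects. Xu lists non-normal shocks and heterogeneous cutoffs as open problems, and notes that the accompanying test cannot separate missing links from a misspecified production function. The underlying question is how much of the truncation correction comes from the data and how much from functional form.

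A stylized example shows that the data may contribute nothing. Let the shocks be standard exponential, let the cutoff be zero, and let all link effects be negative. By lack of memory, every observed outcome is standard exponential, whatever the types and the production function.

The main result is that a generalization of this example is the only obstruction. Call a tail *recursive* if some nontrivial moving average of the survival function vanishes from some point on. Theorem 1 shows that, when the tail is not recursive, triplets identify the production function, the distribution of partners' types, and the shape of the shock distribution over its observable range. When the tail is recursive, identification can fail even if the shock distribution is known. The theorem uses no regressors, repeated solo projects, densities or moments. Its main restrictions are additive i.i.d. shocks, bounded link effects, and cutoffs bounded above.

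Four further results concern estimation.

1. A minimum-distance estimator recovers the production function and the sorting pattern from one sparse network (Theorem 2).
2. With linear production and light Weibull-type tails, exponential reweighting yields a closed-form estimator of the scaling factor with a polynomial rate (Theorem 3).
3. Suppose the shock density is known, is non-recursive, and solves a linear differential equation with polynomial coefficients. Then exact moments give root-$n$ estimation at all but finitely many scaling factors (Theorem 4).
4. If the normal is contaminated by a logistic component and the scaling factor is irrational, no exact moment exists and root-$n$ estimation is impossible (Theorem 5).

### 1.1. Literature Review

Ahmadpoor and Jones (2019) estimate parametric nonlinear team production. Bonhomme (2021) identifies a nonlinear model with finitely many types, using at least three projects by the same worker or team. That model allows non-additive shocks but has no truncation.

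Among limited dependent variable models, Honoré (1992) compares outcomes that share a fixed effect, while Chen and Khan (2008) and Chen (2010) use observed regressors. A triplet offers neither. The moments of Xu (2025) build on the normal identities in Honoré (1998). They are an instance of functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2023).

Without truncation, the problem is deconvolution with unknown noise (Kotlarski, 1967; Schennach and Hu, 2013). The closest result is that of Gassiat, Le Corff and Lehéricy (2022), and Step 3 of my main proof adapts their use of Hadamard factorization. Their argument needs the characteristic function of the complete data. Luo (2026) uses tails to identify a repeated-measurement model from order statistics, without truncation or a production function. The cross-convolution in my Step 2 resembles the cross-relation method for blind channel identification (Xu, Liu, Tong and Kailath, 1995). Recursive tails are a half-line version of mean-periodic functions (Schwartz, 1947).

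Section 2 presents the model and the identification results, and Section 3 treats estimation. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. The Model

### 2.1. Team Production Model

Let $\mathcal G^*$ be the latent network. Worker $i$ has type $\alpha_i\in\mathbb R$, and link $\ell$ has cutoff $c_\ell\in[-\infty,\infty)$. The data-generating process is

$$
a_\ell=\begin{cases}\alpha_i,&\ell\text{ is a solo project of }i,\\ \phi(\alpha_i,\alpha_j),&\ell\text{ is a joint project of }i,j,\end{cases}
\qquad Y_\ell^*=a_\ell+U_\ell . \tag{2.1}
$$

The link and its outcome $Y_\ell=Y_\ell^*$ are observed if and only if $Y^*_\ell>c_\ell$. The production function $\phi$ is an unknown Borel function. Xu (2025) studies the case $\phi(\alpha_i,\alpha_j)=\lambda(\alpha_i+\alpha_j)$ with $c_\ell=0$ and normal $U_\ell$.

For a finite signed measure $G$ on $\mathbb R$, write $\bar G(u)=G((u,\infty))$.

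**Assumption 1 (IID shocks).** Given the types, the cutoffs and $\mathcal G^*$, the shocks are i.i.d. with distribution $F$, and $\bar F(u)>0$ for all $u$.

**Assumption 2 (Bounds).** There is $K<\infty$ such that $|a_\ell|\le K$ and $c_\ell\le K$ for all $\ell$.

Team formation and cutoffs may depend on types in any way. The cutoffs need not be observed.

### 2.2. Observed Triplets

Form $n$ triplets from the observed graph, without looking at outcomes and without reusing a project. Workers may appear in several triplets. Triplet $b$ has outcomes $Y_b=(Y_{b1},Y_{b2},Y_{b3})$, with the joint project last, and link effects $a_b=(\alpha_i,\alpha_j,\phi(\alpha_i,\alpha_j))$.

Unless stated otherwise, I condition on the types, the cutoffs, $\mathcal G^*$ and the set of surviving links. The $Y_b$ are then independent. Define

$$
\pi_b=\prod_{j=1}^3\bar F(c_{bj}-a_{bj})\in[\bar F(2K)^3,1],\qquad \nu_n=\frac1n\sum_{b=1}^n\frac{\delta_{a_b}}{\pi_b},
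$$

where $\delta_a$ is the point mass at $a$. For $y\in[K,\infty)^3$ we have $\Pr(Y_b>y)=\pi_b^{-1}\prod_j\bar F(y_j-a_{bj})$, with inequalities read coordinatewise. Hence the average distribution $P_n$ of the observed triplets satisfies

$$
P_n=\nu_n*F^{\otimes3}\quad\text{on }(K,\infty)^3. \tag{2.2}
$$

The measure $\nu_n$ contains the objects of interest. It is carried by the graph of $\phi$, and its first two coordinates describe heterogeneity and sorting. Its weights undo the selection. In particular, if triplets are fixed in $\mathcal G^*$ and kept when all three links survive, then $n\nu_n$ is unbiased for the counting measure of the latent triplets' effects.

Let $\mathcal N$ be the set of nonzero finite positive measures on $\mathbb R^3$ that have compact support and are carried by the graph $\{a_3=\phi(a_1,a_2)\}$ of some Borel function. The identification problem is to recover $\nu\in\mathcal N$ from the restriction of $\nu*F^{\otimes3}$ to an upper orthant.

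### 2.3. Fully Observed Network

If no link is missing, (2.2) holds on all of $\mathbb R^3$. The characteristic function of the data then factors into a signal term and three noise terms, and the method of Gassiat, Le Corff and Lehéricy (2022) applies.

Truncation removes this factorization. The missing region cannot be filled in by analytic continuation, because $F$ need not even have a density. I therefore use only convolution with compactly supported measures, an operation that can be carried out inside the observed region.

### 2.4. Partially Observed Network

Let $\mathcal C_d$ be the set of finite signed measures on $\mathbb R^d$ with compact support. Write $G\simeq H$ if two measures agree on $(c,\infty)^d$ for some $c$. Convolution with an element of $\mathcal C_d$ preserves this relation.

**Definition.** A finite measure $F$ on $\mathbb R$ is *recursive* if $\rho*F\simeq0$ for some nonzero $\rho\in\mathcal C_1$. Equivalently,

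$$
\int\bar F(y-a)\,\rho(da)=0\quad\text{for all large }y.
$$

Exponential and Laplace distributions are recursive, because $\bar F(y+1)=e^{-r}\bar F(y)$ for large $y$. The next result shows how special this property is.

**Proposition 1.** *Suppose $\bar F>0$ and $F$ is recursive. Let $L_+(z)=\int_{(0,\infty)}e^{zu}F(du)$ and $r=\sup\{t:L_+(t)<\infty\}$. Then $0<r<\infty$, and $L_+$ extends meromorphically to $\mathbb C$ with a pole at $r$. Its positive real poles $r_k$ satisfy $\sum_k1/r_k<\infty$.*

The following distributions are therefore non-recursive:

- All distributions with a heavy upper tail ($r=0$), including Student's $t$, Pareto and lognormal.
- All distributions that are unbounded above and have $r=\infty$, including finite normal mixtures.
- The logistic and Gumbel distributions, whose transforms have a pole at every positive integer.

Non-recursive distributions can be cancelled from a convolution that is known only on an orthant.

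**Lemma 1.** *If $G_1,\dots,G_d$ are non-recursive, $\xi\in\mathcal C_d$, and $\xi*(G_1\otimes\cdots\otimes G_d)\simeq0$, then $\xi=0$.*

To use the lemma when $F$ is unknown, suppose that $(\nu,F)$ and $(\tilde\nu,\tilde F)$ generate the same data. Fixing two coordinates gives $\rho*F\simeq\tilde\rho*\tilde F$ for some $\rho,\tilde\rho\in\mathcal C_1$. Convolving the data with $\tilde\rho$ in every coordinate eliminates $\tilde F$, and Lemma 1 then eliminates $F$. What remains is an identity between compactly supported measures that holds on all of $\mathbb R^3$.

Write $\mathbf 1=(1,1,1)$, and let $\bar a$ be the largest coordinate of any point in the support of $\nu$.

**Theorem 1.** *Let $F$ be a distribution with $\bar F>0$, and let $c\in\mathbb R$.*

*(i) Suppose $F$ is non-recursive. Let $\nu,\tilde\nu\in\mathcal N$, and let $\tilde F$ be any finite positive measure. Then*

$$
\nu*F^{\otimes3}=\tilde\nu*\tilde F^{\otimes3}\quad\text{on }(c,\infty)^3 \tag{2.3}
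$$

*if and only if there are $\tau\in\mathbb R$ and $\kappa>0$ such that*

$$
\tilde\nu=\kappa^{-3}\,\delta_{\tau\mathbf 1}*\nu,\qquad \delta_\tau*\tilde F=\kappa F\ \text{ on }(c-\bar a,\infty). \tag{2.4}
$$

*(ii) Suppose $F$ is recursive. Then (2.3) holds with $\tilde F=F$ for two elements of $\mathcal N$ that have the same type distribution and symmetric production functions that differ everywhere. It also holds for two elements that have the same constant production function and mutually singular type distributions.*

The constant $\tau$ moves a common amount between link effects and shocks. The constant $\kappa$ reflects the unknown mass of shocks too low to be seen. Neither affects the covariance of partners' types, the complementarity in $\phi$, or the distribution of the collaboration premium $\phi(a_1,a_2)-(a_1+a_2)/2$. The rival distribution $\tilde F$ is unrestricted. The bound $K$ need not be known either, since $c$ can be taken above the cutoffs of both structures.

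**Remark 1 (Linear production).** If $\phi=\lambda(a_1+a_2)$ and $a_1+a_2$ is not constant under $\nu$, part (i) identifies $\lambda$. The exponential example shows that the tail condition cannot simply be dropped for this model. Part (ii), however, concerns unrestricted production functions. It does not say that every recursive tail leaves $\lambda$ unidentified.

### 2.5. Extensions

Consider any group of $d$ links, and two candidate measures $\nu,\tilde\nu$ for their effects. Call coordinate $j$ *determined* if, under each of the two measures, $a_j$ is a Borel function of the other coordinates.

**Proposition 2.** *Let $\nu,\tilde\nu\in\mathcal C_d$ be positive and nonzero. Suppose $\nu*\bigotimes_jF_j\simeq\tilde\nu*\bigotimes_j\tilde F_j$, where the $F_j$ are non-recursive distributions and the $\tilde F_j$ are arbitrary distributions.*

*(i) If every coordinate is determined, then $\tilde\nu$ is proportional to a translate of $\nu$.*

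*(ii) If neither $F_j$ nor $\tilde F_j$ depends on $j$, one determined coordinate suffices, and the translation is the same in every coordinate.*

**Heteroscedasticity.** If production functions are strictly increasing in each argument, all three coordinates of a triplet are determined. Solo and joint projects may then have unrelated shock distributions. Sorting, complementarity and the slope $\lambda$ remain identified. The level of $\phi$ is confounded with the location of the joint-project shock.

**Larger teams.** Part (ii) covers a team of any size, observed together with one solo project per member.

### 2.6. Detecting Missing Links

In the population, truncation can be distinguished from a misspecified production function. The total number of missing links cannot be recovered. Write $|\nu|$ for the mass of $\nu$, which is the number of latent triplets per observed triplet under the sampling scheme described after (2.2).

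**Corollary 1.** *Let all cutoffs equal zero, and let $F$ be non-recursive with full support. Let the observed distribution be $P=(\nu*F^{\otimes3})|_{(0,\infty)^3}$, with $\nu\in\mathcal N$.*

*(i) Unless all link effects equal one constant, no $\tilde\nu\in\mathcal N$ and distribution $\tilde F$ satisfy $P=\tilde\nu*\tilde F^{\otimes3}$ on all of $\mathbb R^3$.*

*(ii) The identified set for $|\nu|$ is $[\,|\nu|\bar F(-\bar a)^3,\infty)$.*

## 3. Estimation

In this section Assumptions 1 and 2 hold and $n\to\infty$. I also take $\phi$ to be $K$-Lipschitz. The estimators in Theorems 2 and 4 use the value of $K$, and any valid upper bound will do.

### 3.1. Unknown Production Function

Let $\mathcal N_K$ be the probability measures on $[-K,K]^3$ that are carried by the graph of a $K$-Lipschitz function. Choose $\hat\nu\in\mathcal N_K$ and a finite positive measure $\hat G$ to minimize, within $1/n$, the criterion

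$$
\sup_{y\in[K,\infty)^3}\left|\frac1n\sum_b1\{Y_b>y\}-\int\prod_{j=1}^3\bar G(y_j-a_j)\,\nu(da)\right|. \tag{3.1}
$$

**Theorem 2.** *If $F$ is non-recursive, then*

$$
\inf_{\tau\in\mathbb R}W_1\big(\delta_{\tau\mathbf 1}*\hat\nu,\ \nu_n/|\nu_n|\big)\overset{p}{\to}0,
$$

*where $W_1$ is the Wasserstein distance.*

Let $\hat\phi$ be a $K$-Lipschitz function whose graph carries the optimally shifted $\hat\nu$. The function $|a_3-\hat\phi(a_1,a_2)|$ is Lipschitz and vanishes on that graph. The theorem therefore implies that the average of $|\hat\phi-\phi|$ over the observed pairs tends to zero. Node degrees may stay bounded, because no individual type is estimated.

### 3.2. Scaling Factor with Unknown Shocks

Criterion (3.1) is not convex. For linear production there is a simpler estimator.

**Assumption 3 (Linear production).** $\phi(a_1,a_2)=\lambda(a_1+a_2)$ with $\lambda>0$. The measures $\nu_n$ converge weakly to a measure $\nu$ under which $s(a)=a_1+a_2$ is not constant.

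Give triplet $b$ the weight $\exp(t\mathbf 1'Y_b)$. This weight factors into a function of the types and one identical function of each shock. The reweighted latent data therefore follow the same model, with the same $\lambda$ and a new shock distribution. As $t$ grows, that distribution moves above the cutoffs.

Let $S=Y_1+Y_2$, and let a subscript $t$ denote weighted sample moments. Orthogonal regression (Fuller, 1987) gives

$$
\hat D_t=\frac{2\widehat{\operatorname{Var}}_t(Y_3)-\widehat{\operatorname{Var}}_t(S)}{\widehat{\operatorname{Cov}}_t(S,Y_3)},\qquad \hat\lambda_t=\frac{\hat D_t+\sqrt{\hat D_t^2+8}}{4}. \tag{3.2}
$$

This resembles identification at infinity (Chamberlain, 1986), but it needs no regressor with large support.

**Theorem 3.** *Suppose Assumption 3 holds and $-\log\bar F(u)\sim(u/\sigma)^p/p$ as $u\to\infty$, for some $p>1$ and $\sigma>0$. Put $q=p/(p-1)$. Let $t$ be a positive integer, possibly data-dependent, such that*

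$$
\frac{(\sigma t)^q}{q\log n}\overset{p}{\to}\theta,\qquad 0<\theta\le\frac1{3\cdot2^q-4}.
$$

*Then $\hat\lambda_t-\lambda=O_p(n^{-\theta+\varepsilon})$ for every $\varepsilon>0$. The choice $t=\lceil\log n/(2\max_bY_{b3})\rceil$ is admissible for every $(p,\sigma)$, with $\theta=2^{-q}p^{1-q}/q$.*

The last choice uses no knowledge of $F$, $K$ or the cutoffs. For Gaussian-type tails it gives $\theta=1/16$, and the largest admissible exponent is $1/8$. The body and lower tail of $F$ are arbitrary.

### 3.3. Scaling Factor with Known Shocks

Let $w_\lambda(u)=u_3-\lambda(u_1+u_2)$. The $N(0,\sigma^2)$ density $f$ satisfies

$$
\big[w_\lambda+\sigma^2(\partial_3-\lambda\partial_1-\lambda\partial_2)\big]f^{\otimes3}=0.
$$

Since $w_\lambda(a+u)=w_\lambda(u)$ for every vector $a$ of link effects, the identity survives mixing over types. Integrating it by parts against $(y_1y_2y_3)^k$ gives the moments of Xu (2025). A dimension count, in the spirit of holonomic elimination (Zeilberger, 1990), produces such identities for many other densities.

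**Theorem 4.** *Let $F$ be known and non-recursive. Suppose that, on some right half-line, $F$ has a smooth density solving a nontrivial homogeneous linear differential equation with polynomial coefficients. Then there are continuous functions $m_j(y,l)$, $j\ge1$, polynomial in $l$ and compactly supported in $y\in(K,\infty)^3$, with the following properties.*

*(i) Under linear production, $\mathbb E[m_j(Y_b,\lambda)]=0$ for all $j$ and $b$, and for all types and cutoffs satisfying Assumption 2.*

*(ii) There is a finite set $\Lambda_F$, depending only on $F$, such that under Assumption 3 with $\lambda\notin\Lambda_F$ a GMM estimator based on these functions satisfies $\sqrt n(\hat\lambda-\lambda)\Rightarrow N(0,V)$ for some $V<\infty$.*

The theorem covers Student's $t$, Pareto, skew-normal and finite normal mixture shocks. The rank condition is proved rather than assumed. The next result shows that some structure beyond identification is needed.

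**Theorem 5.** *Let all cutoffs be zero and let $\lambda>0$ be irrational. Let the known shock density be $f=(1-\epsilon)f_N+\epsilon f_L$, where $f_N$ is standard normal, $f_L$ is standard logistic and $0<\epsilon\le1$. Suppose production is linear and the observed triplets are i.i.d., with type pairs drawn from a distribution $\mu$ whose support is compact and has nonempty interior.*

*(i) If $m$ is integrable and $\mathbb E[m(Y)\mid\alpha_i,\alpha_j]=0$ almost surely, then $m=0$ almost everywhere on $(0,\infty)^3$.*

*(ii) There are $\lambda_n\to\lambda$ and $\mu_n$, with $\sqrt n|\lambda_n-\lambda|\to\infty$ and $\|d\mu_n/d\mu-1\|_\infty\to0$, such that the total variation distance between the distributions of the sample under $(\lambda_n,\mu_n)$ and $(\lambda,\mu)$ tends to zero.*

This $F$ is non-recursive by Proposition 1, so $\lambda$ is identified. Yet no estimator is root-$n$ consistent uniformly over a neighborhood of $(\lambda,\mu)$. The contrast with binary panels is notable: there the logistic distribution is the one that permits root-$n$ estimation with two periods (Chamberlain, 2010).

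## 4. Conclusion

Normality, linearity and a common cutoff are not needed to identify team production from a truncated network. One joint project and two solo projects suffice precisely when the shock tail is non-recursive. For such tails, distributional assumptions affect the rate of estimation but are not the source of identification.

The results leave out unbounded types, non-additive shocks, and selection that depends on the outcome at arbitrarily high levels. Theorem 2 gives no rate, and I do not claim that the rate in Theorem 3 is optimal. I have not examined finite-sample performance, which is likely to be poor when the tail is close to exponential.

## Appendix A: Proofs of Results

For $\xi\in\mathcal C_d$, let $M_\xi(z)=\int e^{z'a}\xi(da)$. This function is entire, has exponential type, and determines $\xi$. Since $M_{\xi*\eta}=M_\xi M_\eta$, the convolution ring $\mathcal C_d$ has no zero divisors. I use four classical facts.

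- **Titchmarsh.** For nonzero $\rho,\eta\in\mathcal C_1$, $\max\operatorname{supp}(\rho*\eta)=\max\operatorname{supp}\rho+\max\operatorname{supp}\eta$ (Hörmander, 1990, Theorem 4.3.3).
- **Hadamard.** Two nonzero entire functions of exponential type on $\mathbb C$ with the same zeros, counted with multiplicity, have ratio $e^{\tau z+\beta}$ for some constants $\tau,\beta$ (Levin, 1996).
- **Half-plane uniqueness.** A nonzero bounded holomorphic function on $\operatorname{Re}z>0$ cannot decay faster than every exponential along the positive axis. Its zeros in $[1,\infty)$ have summable reciprocals (Levin, 1996).
- **Landau.** If the Laplace transform of a positive measure has a finite abscissa of convergence, that real point is a singularity (Widder, 1941, Chapter II).

**Proof of Proposition 1:** Let $F_+$ be the restriction of $F$ to $(0,\infty)$, and let $\rho\ne0$ satisfy $\rho*F\simeq0$. Then $\eta=\rho*F_+$ has compact support, and $M_\rho L_+=M_\eta$ on $\operatorname{Re}z<r$. So $M_\eta/M_\rho$ is a meromorphic extension of $L_+$.

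If $r<\infty$, Landau's theorem makes $r$ a pole. Since $|L_+|\le1$ on $\operatorname{Re}z<0$, zero is not a pole. Hence $r>0$.

Choose $A$ so that $e^{-Az}M_\rho(z)$ and $e^{-Az}M_\eta(z)$ are bounded on $\operatorname{Re}z>0$. Suppose $r=\infty$. For all $t,x>0$ we have $L_+(t)\ge e^{tx}\bar F(x)$, and $\bar F(x)>0$. So $M_\rho(t)=M_\eta(t)/L_+(t)$ decays faster than every exponential, contradicting half-plane uniqueness.

Finally, every pole of $L_+$ is a zero of $M_\rho$. Only finitely many lie in $[r,1]$, so $\sum_k1/r_k<\infty$. $\square$

**Proof of Lemma 1:** I use induction on $d$. The case $d=1$ is the definition. In general, $\int\prod_j\bar G_j(y_j-a_j)\,\xi(da)=0$ for all $y$ in some orthant $(c,\infty)^d$. Fix $y_2,\dots,y_d>c$ and define

$$
\rho(B)=\int1\{a_1\in B\}\prod_{j\ge2}\bar G_j(y_j-a_j)\,\xi(da).
$$

Then $\rho\in\mathcal C_1$ and $\rho*G_1\simeq0$, so $\rho=0$. This holds for all $y_2,\dots,y_d>c$. Hence, for every Borel set $B$, the measure $\xi(B\times\cdot)$ satisfies the hypothesis in dimension $d-1$ and vanishes. Thus $\xi=0$. $\square$

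**Proof of Theorem 1:** *Part (i).* The restriction of $\nu*F^{\otimes3}$ to $(c,\infty)^3$ involves $F$ only on $(c-\bar a,\infty)$. So (2.4) implies (2.3). Now assume (2.3).

*Step 1: a relation between the shock distributions.* Fix $y_2,y_3>c$ and put

$$
\rho(B)=\int1\{a_1\in B\}\,\bar F(y_2-a_2)\bar F(y_3-a_3)\,\nu(da). \tag{A.1}
$$

Define $\tilde\rho$ in the same way from $(\tilde\nu,\tilde F)$. Both are positive elements of $\mathcal C_1$. Evaluating (2.3) on sets $E\times(y_2,\infty)\times(y_3,\infty)$ with $E\subset(c,\infty)$ gives

$$
\rho*F\simeq\tilde\rho*\tilde F. \tag{A.2}
$$

We have $\rho\ne0$ because $\bar F>0$. Then $\rho*F\not\simeq0$, so $\tilde\rho\ne0$ as well.

*Step 2: removing the truncation.* Convolve (2.3) with $\tilde\rho^{\otimes3}$ and apply (A.2):

$$
\nu*\tilde\rho^{\otimes3}*F^{\otimes3}\simeq\tilde\nu*(\tilde\rho*\tilde F)^{\otimes3}\simeq\tilde\nu*\rho^{\otimes3}*F^{\otimes3}.
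$$

Lemma 1 gives $\nu*\tilde\rho^{\otimes3}=\tilde\nu*\rho^{\otimes3}$. Hence, on all of $\mathbb C^3$,

$$
M_\nu(z)\prod_{j=1}^3M_{\tilde\rho}(z_j)=M_{\tilde\nu}(z)\prod_{j=1}^3M_\rho(z_j). \tag{A.3}
$$

*Step 3: the link effects.* Let $\mu$ be the $(a_1,a_2)$-marginal of $\nu$, and fix $\zeta\in\mathbb C$. The function $M_\nu(\cdot,\cdot,\zeta)$ is the transform of the nonzero complex measure $e^{\zeta\phi}\mu$, so it is not identically zero. The same holds for $\tilde\nu$. A finite product of nonzero entire functions is nonzero. We can therefore choose $(z_1,z_2)$ such that

$$
M_\nu(z_1,z_2,\zeta)\,M_{\tilde\nu}(z_1,z_2,\zeta)\prod_{j\le2}M_\rho(z_j)M_{\tilde\rho}(z_j)\ne0.
$$

Read (A.3) as an identity in $z_3$ near $\zeta$. It shows that $M_\rho$ and $M_{\tilde\rho}$ vanish to the same order at $\zeta$.

Since $\zeta$ is arbitrary, Hadamard's theorem gives $M_{\tilde\rho}(z)=\kappa^{-1}e^{\tau z}M_\rho(z)$. Both transforms are positive on $\mathbb R$, so $\kappa>0$ and $\tau\in\mathbb R$. Substituting in (A.3) yields $\tilde\nu=\kappa^{-3}\delta_{\tau\mathbf 1}*\nu$.

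*Step 4: the shock distribution.* Put $G=\kappa^{-1}\delta_\tau*\tilde F$ and $H=\rho*F$. Equations (2.3) and (A.2) become

$$
\nu*F^{\otimes3}=\nu*G^{\otimes3}\ \text{ on }(c,\infty)^3,\qquad \rho*G\simeq H. \tag{A.4}
$$

The measure $H$ is non-recursive, because $\mathcal C_1$ has no zero divisors. Convolve the first identity in (A.4) with $\rho\otimes\rho\otimes\delta_0$. For all large $y_1,y_2$ and every $y>c$,

$$
\int\bar H(y_1-a_1)\bar H(y_2-a_2)\,(\bar F-\bar G)\big(y-\phi(a_1,a_2)\big)\,\mu(da_1,da_2)=0.
$$

By Lemma 1 with $d=2$, $(\bar F-\bar G)(y-a_3)=0$ for $\nu$-almost every $a$. Outside a single null set this holds for all rational $y>c$, and hence for all $y>c$ by right-continuity. Let $\bar a_j$ be the maximum of $a_j$ on the support of $\nu$. We conclude that $F=G$ on $(c-\bar a_3,\infty)$.

Next take $y_2,y_3>c$ so large that $\bar F(y_j-a_j)=\bar G(y_j-a_j)$ on the support of $\nu$ for $j=2,3$. Let $\rho'$ be the corresponding measure (A.1). Then $\max\operatorname{supp}\rho'=\bar a_1$, and (A.4) gives $\rho'*(F-G)=0$ on $(c,\infty)$.

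Let $\eta$ be the restriction of $F-G$ to $(c-\bar a_1,\infty)$. It has compact support, and $\rho'*\eta=0$ on $(c,\infty)$. If $\eta\ne0$, Titchmarsh's theorem gives $\max\operatorname{supp}(\rho'*\eta)>c$, a contradiction. So $F=G$ on $(c-\bar a_1,\infty)$. The second coordinate is handled identically, which proves (2.4).

*Part (ii).* After translating $\rho$, we may assume that $\rho*F=0$ on $(c,\infty)$. Let $\rho=\rho_+-\rho_-$ be the Jordan decomposition. Both parts are nonzero because $\bar F>0$. Choose a Borel set $B$ that carries $\rho_+$ and is null for $\rho_-$.

Let $\mu=(\rho_++\rho_-)^{\otimes2}$. Set $\phi=1$ when both types or neither type lie in $B$, and $\phi=0$ otherwise. Set $\tilde\phi=1-\phi$. The corresponding elements of $\mathcal N$ satisfy

$$
\nu-\tilde\nu=\rho\otimes\rho\otimes(\delta_1-\delta_0),
$$

so (2.3) holds with $\tilde F=F$. For the second claim, take $\rho_+\otimes\rho_+\otimes\delta_0$ and $\rho_-\otimes\rho_-\otimes\delta_0$, and use $\rho_+*F=\rho_-*F$ on $(c,\infty)$. In each case a common rescaling makes (2.3) the probability distribution of triplets observed with cutoff $c$. $\square$

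**Proof of Proposition 2:** A non-recursive distribution has $\bar F_j>0$, since otherwise $\rho=\delta_0$ would give a recursion. Step 1, applied to coordinate $j$, gives nonzero positive $\rho_j,\tilde\rho_j\in\mathcal C_1$ with $\rho_j*F_j\simeq\tilde\rho_j*\tilde F_j$. Step 2 gives

$$
\nu*\bigotimes_j\tilde\rho_j=\tilde\nu*\bigotimes_j\rho_j.
$$

If coordinate $j$ is determined, Step 3 shows that $\tilde\rho_j$ is a positive multiple of a translate of $\rho_j$. In case (i) this holds for every $j$, and we cancel $\bigotimes_j\rho_j$. In case (ii) the same pair $(\rho,\tilde\rho)$ can be used in every coordinate, so one determined coordinate is enough. $\square$

**Proof of Corollary 1:** (i) Suppose such a pair exists. By Theorem 1, $P=\nu*G^{\otimes3}$ on $\mathbb R^3$ for a positive measure $G$ that equals $F$ on $(-\bar a,\infty)$. Since the link effects are not all equal, there are $j$ and $x<\bar a$ with $\nu(a_j<x)>0$. Full support gives $G((-\bar a,-x))>0$. So $P(y_j<0)>0$, a contradiction.

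(ii) By (2.4), the equivalent structures have $|\tilde\nu|=\kappa^{-3}|\nu|$. A probability distribution $\tilde F$ satisfying (2.4) exists if and only if $0<\kappa\le1/\bar F(-\bar a)$. $\square$

**Proof of Theorem 2:** Upper orthants form a Vapnik–Chervonenkis class, and symmetrization requires only independence (van der Vaart and Wellner, 1996, Sections 2.3 and 2.6). Hence

$$
\sup_y\Big|n^{-1}\sum_b1\{Y_b>y\}-P_n(\{x:x>y\})\Big|\overset{p}{\to}0.
$$

By (2.2), criterion (3.1) is $o_p(1)$ at the feasible pair $(\nu_n/|\nu_n|,\ |\nu_n|^{1/3}F)$. So the survival functions of $\hat\nu*\hat G^{\otimes3}$ and $\nu_n*F^{\otimes3}$ differ by $o_p(1)$, uniformly on $[K,\infty)^3$.

It remains to prove a deterministic claim. Let $\nu_k$ be any measures on the graph of $\phi$ in $[-K,K]^3$ with mass in $[1,C]$, where $C=\bar F(2K)^{-3}$. Let $\nu_k'\in\mathcal N_K$, and let $G_k$ be finite positive measures. Suppose the survival functions of $\nu_k*F^{\otimes3}$ and $\nu_k'*G_k^{\otimes3}$ differ by at most $\eta_k\to0$ on $[K,\infty)^3$. The claim is that $\inf_\tau W_1(\delta_{\tau\mathbf 1}*\nu_k',\nu_k/|\nu_k|)\to0$.

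For $y\ge K$, evaluating both survival functions at $y\mathbf 1$ gives

$$
\bar G_k(y+K)^3\le C\bar F(y-K)^3+\eta_k.
$$

The restrictions of $G_k$ to $(2K,\infty)$ are therefore bounded in mass and tight. Every subsequence has a further subsequence along which these restrictions converge weakly to some $\tilde F$, while $\nu_k\to\nu$ and $\nu_k'\to\tilde\nu$. By the Arzelà–Ascoli theorem, both limits are carried by Lipschitz graphs, so they belong to $\mathcal N$.

On $(3K,\infty)^3$, the measure $\nu_k'*G_k^{\otimes3}$ involves only the restricted $G_k$. Convolution is weakly continuous. Passing to the limit at continuity points therefore gives (2.3) with $c=3K$. By Theorem 1, the probability measure $\tilde\nu$ is a translate of $\nu/|\nu|$ along $\mathbf 1$. Weak convergence on a compact set implies $W_1$ convergence, and the claim follows. $\square$

**Proof of Theorem 3:** Let $L(t)=\int e^{tu}F(du)$ and $F_t(du)=e^{tu}F(du)/L(t)$. Since $L(t)=t\int e^{tu}\bar F(u)\,du$, Laplace's method gives $\log L(t)\sim(\sigma t)^q/q$.

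There is a sequence $\eta_n\to0$ such that, with probability tending to one, $t$ lies in the deterministic set

$$
T_n=\{t\in\mathbb N:\ |(\sigma t)^q/(q\log n)-\theta|\le\eta_n\}.
$$

This set has $O(\log n)$ elements. Uniformly over it,

$$
e^{Kt}=n^{o(1)},\qquad L(t)=n^{\theta+o(1)},\qquad L(2t)=n^{2^q\theta+o(1)}.
$$

Also $\int e^{|u|}F_t(du)\le[L(t+1)+L(t-1)]/L(t)=n^{o(1)}$, and likewise at $2t$. So the fourth moments of $F_t$ and $F_{2t}$ are at most $n^{o(1)}$.

Fix $t\in T_n$ and let $z(y)=(1,\ y_1+y_2,\ y_3)'$, with coordinates indexed by $0,1,2$. Define

$$
\hat A=\frac1{nL(t)^3}\sum_bz(Y_b)z(Y_b)'e^{t\mathbf 1'Y_b},\qquad
A=\iint z(a+u)z(a+u)'e^{t\mathbf 1'a}F_t^{\otimes3}(du)\,\nu_n(da).
$$

Then $\|A\|\le n^{o(1)}$.

*Bias.* The matrix $\mathbb E\hat A$ is obtained from $A$ by restricting the integral for triplet $b$ to $\{a_b+u>c_b\}$. The omitted region lies in $\{\min_ju_j\le2K\}$. For $t\ge1$,

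$$
\int_{u\le2K}(1+u^2)F_t(du)\le Ce^{2Kt}/L(t).
$$

Hence $\|\mathbb E\hat A-A\|\le n^{-\theta+o(1)}$.

*Variance.* By independence and the lower bound on $\pi_b$,

$$
\mathbb E\|\hat A-\mathbb E\hat A\|^2\le n^{-1+o(1)}\frac{L(2t)^3}{L(t)^6}=n^{-1+(3\cdot2^q-6)\theta+o(1)}\le n^{-2\theta+o(1)}.
$$

A union bound gives $\max_{t\in T_n}\|\hat A-A\|=O_p(n^{-\theta+\varepsilon})$ for every $\varepsilon>0$.

*Inversion.* We have $\hat D_t=R(\hat A)/Q(\hat A)$ for the quadratic forms

$$
R(A)=2(A_{00}A_{22}-A_{02}^2)-(A_{00}A_{11}-A_{01}^2),\qquad Q(A)=A_{00}A_{12}-A_{01}A_{02}.
$$

Under the normalized measure defining $A$, the shocks are i.i.d. and independent of $a$. Let $v$ be the variance of $s(a)$ and $\omega$ the variance of a shock. Then $\operatorname{Var}(S)=v+2\omega$, $\operatorname{Var}(Y_3)=\lambda^2v+\omega$ and $\operatorname{Cov}(S,Y_3)=\lambda v$. So $R(A)=(2\lambda-1/\lambda)Q(A)$. By Assumption 3,

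$$
Q(A)=\frac\lambda2\iint\big(s(a)-s(\tilde a)\big)^2e^{t\mathbf 1'(a+\tilde a)}\,\nu_n(da)\,\nu_n(d\tilde a)\ge n^{-o(1)}.
$$

It follows that $\hat D_t-(2\lambda-1/\lambda)=O_p(n^{-\theta+\varepsilon})$ for every $\varepsilon>0$. The map from $\hat D_t$ to $\hat\lambda_t$ in (3.2) is Lipschitz and sends $2\lambda-1/\lambda$ to $\lambda$. This proves the rate.

*Data-driven choice.* For $y\ge K$,

$$
\bar F(y+K)\le\Pr(Y_{b3}>y)\le\bar F(y-K)/\bar F(2K).
$$

By independence, $\max_bY_{b3}/[\sigma(p\log n)^{1/p}]\overset{p}{\to}1$, which gives the stated $\theta$. Admissibility amounts to $3-2^{2-q}\le qp^{q-1}$. For $q\ge2$ the right side is at least $4$. For $q=1+x<2$ we have $p>2$, and

$$
qp^{q-1}\ge(1+x)2^x\ge1+2x\log2\ge3-2^{1-x}.\qquad\square
$$

**Proof of Theorem 4:** *Step 1: a finite-dimensional space.* Move all derivatives to the left, so that the differential equation reads $\sum_{k=0}^rp_k(\partial)(u^kf)=0$ for polynomials $p_k$ with $p_r\ne0$. Convolve it with a nonzero smooth function $\chi$ of compact support. With $\rho_k=p_k(\partial)\chi\,du$, this gives

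$$
\sum_{k=0}^r\rho_k*(u^kF)\simeq0,\qquad\rho_r\ne0.
$$

Here $r\ge1$ because $F$ is non-recursive. Multiply by $u^j$ and use $u(\rho*G)=(u\rho)*G+\rho*(uG)$. This expresses $\rho_r*(u^{r+j}F)$, modulo $\simeq$, as a $\mathcal C_1$-combination of the $u^kF$ with $k<r+j$. By induction, each $u^kF$ is carried into the $\mathcal C_1$-span of $F,\dots,u^{r-1}F$ by some convolution power of $\rho_r$.

Let $\mathcal X$ be the $\mathcal C_3$-module of locally finite signed measures on $\mathbb R^3$, modulo $\simeq$. Let $\mathcal Q$ be the field of fractions of $\mathcal C_3$. An element of $\mathcal X$ is zero in the vector space $\mathcal Q\otimes_{\mathcal C_3}\mathcal X$ exactly when a nonzero element of $\mathcal C_3$ annihilates it. By the preceding paragraph, the polynomial multiples of $F^{\otimes3}$ span a subspace $\mathcal W$ of dimension at most $r^3$. By Lemma 1, $F^{\otimes3}\ne0$ in $\mathcal W$.

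*Step 2: a minimal relation.* Put $e_k(l)=w_l^kF^{\otimes3}$, a polynomial in $l$ with coefficients in $\mathcal W$. Let $N$ be the least integer such that $e_0,\dots,e_N$ are linearly dependent over $\mathcal Q(l)$. Then $1\le N\le r^3$.

Clear denominators in a dependence relation. Its finitely many coefficients, as a polynomial in $l$, are zero in $\mathcal W$, so one nonzero element of $\mathcal C_3$ annihilates them all in $\mathcal X$. Multiplying by that element gives $\xi_k\in\mathcal C_3[l]$, with $\xi_N\ne0$, and a constant $c_0$ such that

$$
\sum_{k=0}^N\xi_k(l)*e_k(l)=0\quad\text{on }(c_0,\infty)^3\text{ for every }l\in\mathbb R. \tag{A.5}
$$

Let $\Lambda_F$ be the set of real $l$ at which $\xi_N(l)=0$ or $e_0(l),\dots,e_{N-1}(l)$ are dependent over $\mathcal Q$. By minimality, some $N\times N$ minor of these vectors is a nonzero polynomial over $\mathcal Q$. So $\Lambda_F$ is finite. For $l\notin\Lambda_F$,

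$$
J(l):=\sum_{k=1}^Nk\,\xi_k(l)*e_{k-1}(l)\ne0\quad\text{in }\mathcal W. \tag{A.6}
$$

*Step 3: the moments.* Suppose the coefficients of all $\xi_k$ are supported in $[-R,R]^3$, and put $c_1=K+\max(c_0,R)$. For continuous $h$ with compact support in $(c_1,\infty)^3$, define

$$
m_h(y,l)=\sum_{k=0}^Nw_l(y)^k\int h(y+x)\,\xi_k(l)(dx).
$$

This function has compact support in $(K,\infty)^3$. Hence $\mathbb E[m_h(Y_b,l)]=\pi_b^{-1}\int m_h(a_b+u,l)F^{\otimes3}(du)$.

For $a\in[-K,K]^3$ with $a_3=\lambda s(a)$, we have $w_l(a+u)=w_l(u)+(\lambda-l)s(a)$. Expand its powers binomially. The term free of $\lambda-l$ vanishes by (A.5), so

$$
\int m_h(a+u,l)F^{\otimes3}(du)=(\lambda-l)\,s(a)\int h\,d[\delta_a*J(l)]+O((\lambda-l)^2).
$$

Setting $l=\lambda$ proves (i).

The limiting moment $\psi_h(l)=\int m_h(\cdot,l)\,d(\nu*F^{\otimes3})$ has derivative

$$
\psi_h'(\lambda)=-\int h\,d[(s\nu)*J(\lambda)].
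$$

The measure $s\nu$ is a nonzero element of $\mathcal C_3$. By (A.6), $(s\nu)*J(\lambda)$ is nonzero in $\mathcal W$, so it vanishes on no upper orthant. Fix a countable family $(h_j)$ that determines locally finite signed measures on $(c_1,\infty)^3$. Then $\psi_{h_j}'(\lambda)\ne0$ for some $j$.

*Step 4: the estimator.* Scale $h_j$ so that the coefficients of $m_j=m_{h_j}$, as a polynomial in $l$, are bounded by $2^{-j}$. Then $m=(m_j)_j$ is a polynomial in $l$ with bounded continuous $\ell^2$-valued coefficients. The coefficients of $\hat\psi(l)=n^{-1}\sum_bm(Y_b,l)$ converge in probability to those of $\psi=(\psi_{h_j})_j$, and $\|\hat\psi(\lambda)\|=O_p(n^{-1/2})$.

By Theorem 2, $\operatorname{Cov}_{\hat\nu}(s,a_3)/\operatorname{Var}_{\hat\nu}(s)$ is consistent for $\lambda$. Let $\hat\lambda$ be the critical point of $\|\hat\psi(l)\|^2$ nearest to it.

The polynomial $\|\psi(l)\|^2$ vanishes at $\lambda$, where its second derivative is $2\|\psi'(\lambda)\|^2>0$. With probability tending to one, the sample criterion therefore has exactly one critical point in a small fixed neighborhood of $\lambda$. That point is consistent and equals $\hat\lambda$. Expanding its first-order condition gives

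$$
\sqrt n(\hat\lambda-\lambda)=-\frac1{\sqrt n}\sum_b\frac{\langle\psi'(\lambda),m(Y_b,\lambda)\rangle}{\|\psi'(\lambda)\|^2}+o_p(1).
$$

The summands are independent, centered and bounded. Their average variance converges by (2.2) and Assumption 3. The Lindeberg central limit theorem completes the proof. $\square$

**Proof of Theorem 5:** For a type pair $\alpha$ and a scaling factor $l$, let $a=(\alpha_1,\alpha_2,l(\alpha_1+\alpha_2))$. The conditional density on $(0,\infty)^3$ is

$$
p_l(y\mid\alpha)=\prod_j\frac{f(y_j-a_j)}{\bar F(-a_j)}.
$$

For $(\alpha,l)$ in a compact set, it is bounded above and below by positive multiples of $e^{-\mathbf 1'y}$. Its first two derivatives in $l$ are $O(e^{-\mathbf 1'y})$.

*Part (i).* Integrability means that $\int|m(y)|e^{-\mathbf 1'y}dy<\infty$. Define

$$
\Psi(a)=\int_{(0,\infty)^3}m(y)\prod_jf(y_j-a_j)\,dy.
$$

On the strip $|\operatorname{Im}u|<\pi/2$, $f$ is holomorphic and $|f(u)|\le Ce^{-\operatorname{Re}u}$. So $\Psi$ is real analytic on $\mathbb R^3$. By hypothesis and continuity, it vanishes on a relatively open subset of the plane $a_3=\lambda(a_1+a_2)$. It therefore vanishes on the whole plane.

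For $v$ in this plane and $k\in\mathbb Z^3\setminus\{0\}$,

$$
k'v=(k_1+\lambda k_3)v_1+(k_2+\lambda k_3)v_2.
$$

Because $\lambda$ is irrational, this is a nonzero linear form in $(v_1,v_2)$. Avoiding countably many lines, choose $v$ in the plane with positive coordinates such that the numbers $k'v$, $k\in\mathbb Z^3$, are distinct.

For every $N$, uniformly in $u\ge0$,

$$
f(u)=\sum_{k=1}^N\beta_ke^{-ku}+O(e^{-(N+1)u}),\qquad\beta_k=\epsilon(-1)^{k+1}k\ne0.
$$

Let $I_k=\int m(y)e^{-k'y}dy$ for $k\in\{1,2,\dots\}^3$. As $x\to\infty$,

$$
0=\Psi(-xv)=\sum_{k\in\{1,\dots,N\}^3}\beta_{k_1}\beta_{k_2}\beta_{k_3}I_k\,e^{-xk'v}+O\big(e^{-(N+1)x\min_jv_j}\big).
$$

Suppose some $I_k$ is nonzero, and take the one with the smallest $k'v$. Choose $N$ with $(N+1)\min_jv_j>k'v$. Multiplying by $e^{xk'v}$ and letting $x\to\infty$ gives a contradiction. So every $I_k$ is zero.

The image of $m(y)e^{-\mathbf 1'y}dy$ under $y\mapsto(e^{-y_j})_j$ is thus a finite signed measure on $[0,1]^3$ whose moments all vanish. Hence $m=0$ almost everywhere.

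*Part (ii).* The passage from (i) to zero information follows a standard argument (Chamberlain, 2010; Bonhomme, 2012). Let $p=\int p_\lambda(\cdot\mid\alpha)\,\mu(d\alpha)$. For bounded $g$ with $\int g\,d\mu=0$, put

$$
Tg=\frac1p\int g(\alpha)\,p_\lambda(\cdot\mid\alpha)\,\mu(d\alpha).
$$

Suppose a mean-zero $m\in L^2(p)$ is orthogonal to every $Tg$. Then $\mathbb E[m\mid\alpha]$ is almost surely constant, hence zero, and (i) gives $m=0$. So the range of $T$ is dense in the mean-zero subspace of $L^2(p)$.

The score $\dot\ell=p^{-1}\int\partial_lp_l(\cdot\mid\alpha)|_{l=\lambda}\,\mu(d\alpha)$ is bounded and has mean zero. For each integer $j\ge1$, choose $g_j$ with $\|\dot\ell+Tg_j\|_{L^2(p)}\le j^{-2}$.

Set $\delta=j/\sqrt n$, and consider the parameters $(\lambda+\delta,\ (1+\delta g_j)\mu)$, which are valid for large $n$. For fixed $j$, their density $p_{n,j}$ satisfies

$$
p_{n,j}/p-1=\delta(\dot\ell+Tg_j)+O(\delta^2)
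$$

uniformly in $y$. Thus $\limsup_nn\chi^2(p_{n,j},p)\le j^{-2}$.

Let $j=j_n\to\infty$ slowly enough that $\delta\to0$, $\delta\|g_{j_n}\|_\infty\to0$ and $n\chi^2(p_{n,j_n},p)\to0$. The chi-squared divergence between the two sample distributions is $(1+\chi^2)^n-1\to0$, so their total variation distance tends to zero. Meanwhile $\sqrt n|\lambda_n-\lambda|=j_n\to\infty$. $\square$
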